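\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,algorithm,enumerate}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\bd}{\bm{\delta}}

\title{Inexact cutting-plane algorithm with no objective error and a tight log-determinant iteration bound for copositive programming problems}
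\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In this paper, we give a deterministic cutting-plane algorithm for copositive and general convex semi-infinite programming problems whose subproblems are solved inexactly.
Nishijima, Poirion, and Takeda showed that $L^2R^2/\epsilon^2$ subproblems suffice for objective error $\epsilon$ and constraint violation $O(\epsilon)$, where $L$ bounds all subgradients and $R$ is the initial distance to the optimal set.
We keep their bound on the violation, remove the objective error, and reduce the number of subproblems to the order of $\sup_\Sigma\log\det(I+R^2\Sigma/\epsilon^2)$, where $\Sigma$ ranges over the second-moment matrices of the constraint subgradients.
Under the inexactness condition that we use, this order is optimal up to an absolute constant for every symmetric set of subgradients.
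We also solve the subproblem for an $n\times n$ matrix of bounded Frobenius norm with $O(n^2)+2^{O(\epsilon^{-2/3})}$ operations instead of $n^{O(1/\epsilon)}$, and show that the exponent $2/3$ is optimal under the gap exponential time hypothesis.
As an application, we certify in subexponential time that a matrix at a fixed relative distance from the completely positive cone lies outside it.
\end{abstract}

\section{Introduction}\label{sec:intro}
Copositive programming is linear optimization over affine sections of the copositive cone.
It models standard quadratic programming and a large class of mixed-binary quadratic problems exactly~\cite{BDd2000,Burer2009}.
Solution methods include approximation hierarchies~\cite{Bd2002,Parrilo2000}, simplicial partitions~\cite{BD2009}, and cutting planes~\cite{Bd2022}.

Another approach treats copositivity as a semi-infinite constraint $G(x)\le 0$, where evaluating $G$ is an NP-hard subproblem.
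Building on a method of Nesterov~\cite{Nesterov2018}, Nishijima, Poirion, and Takeda~\cite[Theorem~3.4]{NPT} proved the following result for general convex semi-infinite programming.
If every subproblem is solved to accuracy $\alpha\epsilon$, then $L^2R^2/\epsilon^2$ subgradient iterations produce a point $x$ with $f(x)\le f^*+\epsilon$ and $G(x)\le(1+\alpha)\epsilon$.
Here $f$ is the objective function, $f^*$ is the optimal value, $R$ is the distance from the initial point to the optimal set, and $L$ bounds the subgradients of both the objective and the constraints.

In this paper, we strengthen both the conclusion and the iteration bound of this theorem.
Let $D$ be a set containing the subgradients of the constraints, and define
\begin{equation}
\Gamma(D,t)\coloneqq\sup\bigl\{\log\det(I+t\Sigma)\bigm|\Sigma\in\conv\{dd^\top\mid d\in D\}\bigr\}.\label{eq:Gamma}
\end{equation}
Theorem~\ref{thm:main} shows that Algorithm~\ref{alg:main}, given the largest norm in $D$, finds a point $x$ with
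\[
f(x)\le f^*,\qquad G(x)\le(1+\alpha)\epsilon
\]
within $18\,\Gamma(D,R^2/\epsilon^2)+10$ iterations.
An iteration consists of one explicit convex problem and at most one inexact subproblem.
The objective function need not be Lipschitz continuous, and the iterations use neither $R$ nor the shape of $D$.

A bound of the order in \cite{NPT} follows from $\log\det(I+t\Sigma)\le t\tr\Sigma$, but this inequality can lose a great deal.
For a copositive programming problem whose $i$th coefficient matrix has entries bounded by $b_i$, the bound in \cite{NPT} is at least $\sum_iR^2b_i^2/\epsilon^2$, whereas ours has order $\sum_i\log(1+R^2b_i^2/\epsilon^2)$.
Theorem~\ref{thm:lower} shows that, under our inexactness condition, no deterministic algorithm improves on the order $\Gamma(D,R^2/\epsilon^2)$ for any symmetric set $D$.

Several earlier methods improve on $\epsilon^{-2}$ in other ways.
In dimension $m$, classical cutting-plane methods~\cite{TKE1988,Vaidya1996} need a number of calls that is nearly linear in $m$ and logarithmic in $1/\epsilon$, and Rodomanov and Nesterov~\cite{RN2023} combined the subgradient and ellipsoid methods.
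The closest result is due to Obozov and Gasnikov~\cite{OG2026}, who obtained the optimal order $m\log(1+L^2R^2/(m\epsilon^2))$ for separation and for Lipschitz minimization.
This is the value of \eqref{eq:Gamma} when $D$ is a ball.
Gladin~\cite{Gladin2026} replaced $m$ in the classical bound by the dimension of a subspace that approximates the observed subgradients within $O(\epsilon/R)$.
Bullins et al.~\cite{BGMM2026} related the complexity of Lipschitz minimization to the sequential fat-shattering dimension and determined it for $\ell_p/\ell_q$ geometries up to logarithmic factors; see \cite{MG2026} for an efficient algorithm.
Nearly feasible points with $f(x)\le f^*$ are also produced by cutting-set methods, for which the bound in \cite{MB2009} is exponential in $m$, and by level-set methods~\cite{ABD2019}, which add a root-finding loop whose length depends on the objective.

Our algorithm descends from the method of inscribed ellipsoids of Tarasov, Khachiyan, and Erlikh~\cite{TKE1988}.
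In place of the volume of an ellipsoid, we use a Gaussian relative entropy, as is done in confidence-weighted learning~\cite{DCP2008}.
Regularized determinants also underlie the methods in \cite{LSW2015,OG2026} and the second-order perceptron~\cite{CCG2005}.
Two further ingredients lead to our bound.
We inscribe the ellipsoids in a cone, so that no regularization parameter has to be tuned to $R$ or to the shape of $D$.
We then minimize $f$ under a growing budget on the relative entropy, which removes the objective error.

Furthermore, we reduce the cost of the copositive subproblem.
The deterministic inexact method in \cite{NPT} evaluates a quadratic form at $n^{O(1/\epsilon)}$ points of the regular grid of Bomze and de Klerk~\cite{Bd2002}.
For matrices of bounded Frobenius norm, we construct a weighted grid with $n+2^{O(\epsilon^{-2/3})}$ points (Proposition~\ref{prop:grid}) and prove a matching conditional lower bound on the running time (Proposition~\ref{prop:hard}).
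For a normalized matrix at distance at least $\beta$ from the completely positive cone, we obtain a separating matrix in $O(n^2\log(1+1/(n\beta^2)))$ iterations, compared with $O(n^2/\beta^2)$ in \cite{NPT}.
Each subproblem then takes $2^{O((n/\beta)^{2/3})}$ operations (Theorem~\ref{thm:CP}).

The rest of the paper proceeds as follows.
Section~\ref{sec:prelim} fixes the notation and collects properties of $\Gamma$.
Section~\ref{sec:SIP} presents the algorithm, its convergence guarantee, and the lower bound.
Section~\ref{sec:COPP} treats copositive programming problems and their subproblems, and Section~\ref{sec:conclusion} gives concluding remarks.

\section{Preliminaries}\label{sec:prelim}
We write $[n]\coloneqq\{1,\dots,n\}$, and $\log$ is the natural logarithm.
Throughout, $V$ is a Euclidean space of dimension $m\ge1$, identified with $\bbR^m$ through an orthonormal basis whenever we use matrices.
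The closed ball with center $x$ and radius $r$ is $B(x,r)$.
The symbols $\dist$, $\conv$, and $\partial$ stand for distance, convex hull, and subdifferential.

The space $\calS^n$ of symmetric $n\times n$ matrices carries the trace inner product and the Frobenius norm $\norm{\cdot}_{\rm F}$.
Its identity and all-ones matrices are $\bm I$ and $\bm E$.
The standard simplex $\Delta^{n-1}$ is the convex hull of the unit vectors $\bm e_1,\dots,\bm e_n$.
For $\bm Q\in\calS^n$, we put
\[
\gamma(\bm Q)\coloneqq\min_{\bd\in\Delta^{n-1}}\bd^\top\bm Q\bd.
\]
The copositive cone is $\COP^n\coloneqq\{\bm Q\in\calS^n\mid\gamma(\bm Q)\ge0\}$.
It is the dual of the completely positive cone $\CP^n$, the closed convex cone generated by $\{\bd\bd^\top\mid\bd\in\Delta^{n-1}\}$.

For $s\ge0$, let $\phi(k,s)\coloneqq k\log(1+s/k)$ if $k>0$ and $\phi(0,s)\coloneqq0$.
The function $\phi$ is nondecreasing in each argument and satisfies $\phi(k,s)\le s$.
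Part~(iii) of the next lemma is a regularized form of the Kiefer--Wolfowitz theorem~\cite{KW1960}.

\begin{lemma}\label{lem:Gamma}
Let $D$ be a non-empty subset of $B(0,L)\subseteq V$, and let $t>0$.
\begin{enumerate}[(i)]
\item Suppose that $V$ is the orthogonal sum of subspaces $V_j$ and that the projection of every $d\in D$ onto $V_j$ has norm at most $L_j$.
Then $\Gamma(D,t)\le\sum_j\phi(\dim V_j,tL_j^2)$.
In particular, $\Gamma(D,t)\le\phi(m,tL^2)\le tL^2$.
\item $\Gamma(D,s+t)\le\Gamma(D,s)+tL^2$ for all $s\ge0$.
\item There exist $H\succ0$ and $h\ge0$ such that $\ip{d}{Hd}\le h$ for all $d\in D$ and
\[
th+\tr H-m-\log\det H=\Gamma(D,t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $D$ by its closure, we may assume that $\conv\{dd^\top\mid d\in D\}$ is compact.
Let $\Sigma$ belong to this set.

For (i), take an orthonormal basis adapted to the subspaces.
The diagonal entries of $\Sigma$ that correspond to $V_j$ sum to at most $L_j^2$, so the claim follows from Hadamard's inequality and the concavity of the logarithm.
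For (ii), sum the inequality $\log(1+(s+t)\lambda)\le\log(1+s\lambda)+t\lambda$ over the eigenvalues $\lambda$ of $\Sigma$.

For (iii), let $\Sigma$ attain the supremum in \eqref{eq:Gamma}, and set $H\coloneqq(I+t\Sigma)^{-1}$ and $h\coloneqq\tr(H\Sigma)$.
The first-order optimality condition reads $\tr(H(dd^\top-\Sigma))\le0$ for all $d\in D$.
Moreover, $th+\tr H=m$ and $-\log\det H=\Gamma(D,t)$.
\end{proof}

\section{An inexact cutting-plane algorithm for convex semi-infinite programming problems}\label{sec:SIP}
In this section, we study the problem
\begin{equation}
\begin{alignedat}{2}
&\operatorname*{minimize}_{x\in S}&&\quad f(x)\\
&\operatorname{subject~to}&&\quad g(x;\bd)\le0\ \text{for all }\bd\in\Delta,
\end{alignedat}\label{prob:SIP}
\end{equation}
where $\Delta$ is a non-empty index set.
We denote its optimal value by $f^*$ and put $G(x)\coloneqq\sup_{\bd\in\Delta}g(x;\bd)$.
The following conditions are implied by \cite[Assumption~3.1]{NPT}.

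\begin{assumption}\label{asm}
\leavevmode
\begin{enumerate}[(a)]
\item The set $S\subseteq V$ is closed and convex, and the optimal set $S^*$ is non-empty.
\item The function $f$ is closed, convex, and finite on $S$.
\item Every function $g(\cdot;\bd)$ is closed and convex.
There are $L_g>0$ and $D\subseteq B(0,L_g)$ such that $\emptyset\ne\partial_xg(x;\bd)\subseteq D$ for all $x\in S$ and $\bd\in\Delta$.
\end{enumerate}
\end{assumption}

The algorithm works in the space $W\coloneqq V\times\bbR$.
A \emph{pair} $(z,P)$ consists of a point $z\in W$ and a positive definite matrix $P$ of order $m+1$.
We say that the pair \emph{fits} a set $\calA\subseteq W$ if
\[
\ip{a}{z}\ge\sqrt{\ip{a}{Pa}}\quad\text{for all }a\in\calA.
\]
This means that the ellipsoid $z+P^{1/2}B(0,1)$ lies in the cone $\{w\mid\ip{a}{w}\ge0\text{ for all }a\in\calA\}$.
The \emph{cost} of a pair is
\[
\Psi(z,P)\coloneqq\norm{z}^2+\tr P-\log\det P-(m+1)-\log2.
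\]
Up to an additive constant, this is twice the relative entropy of the normal distribution $N(z,P)$ with respect to $N(0,I)$.
Given $x_0\in V$ and $\rho>0$, we map a point $z=(y,\tau)\in W$ with $\tau>0$ to
\[
\pi(z)\coloneqq x_0+\rho y/\tau\in V.
\]

\begin{algorithm}[t]
\caption{An inexact cutting-plane algorithm for Problem~\eqref{prob:SIP}}\label{alg:main}
\begin{description}
\item[Input:] A point $x_0\in V$, a tolerance $\epsilon>0$, and a scale $\rho>0$. Set $\calA_0\coloneqq\{(0,1)\}$.
\item[For $k=1,2,3,\dots$:] Define
\[
T_k\coloneqq\{\pi(z)\mid(z,P)\text{ fits }\calA_{k-1},\ \Psi(z,P)\le k/9\}.
\]
If $S\cap T_k=\emptyset$, set $\calA_k\coloneqq\calA_{k-1}$ and go to the next iteration.
Otherwise, let $x_k$ minimize $f$ over $S\cap T_k$, and obtain $\bd_k\in\Delta$ by solving the subproblem $\sup_{\bd\in\Delta}g(x_k;\bd)$ inexactly.
\begin{enumerate}[(i)]
\item If $g(x_k;\bd_k)\le\epsilon$, set $\calA_k\coloneqq\calA_{k-1}$.
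\item If $g(x_k;\bd_k)>\epsilon$, take $d_k\in\partial_xg(x_k;\bd_k)$ and set
\[
a_k\coloneqq(-\rho d_k,\ip{d_k}{x_k-x_0}),\qquad\calA_k\coloneqq\calA_{k-1}\cup\{a_k\}.
\]
\end{enumerate}
\end{description}
\end{algorithm}

The method is stated in Algorithm~\ref{alg:main}.
The vector $a_k$ represents a cut through $x_k$, since
\begin{equation}
\ip{a_k}{z}=\tau\ip{d_k}{x_k-\pi(z)}\quad\text{for }z=(y,\tau)\text{ with }\tau>0.\label{eq:cut}
\end{equation}
We let $I_N$ be the set of iterations $k\in[N]$ in which case~(i) occurs.
After $N$ iterations, the output is $x_{k^*}$, where $k^*$ minimizes $f(x_k)$ over $I_N$.
We write $R\coloneqq\dist(x_0,S^*)$.

\begin{remark}\label{rem:master}
A pair that fits $\calA_0$ has $\tau>0$, and the sublevel sets of $\Psi$ are compact.
Hence $T_k$ is compact, and $x_k$ exists whenever $S\cap T_k\ne\emptyset$.
Computing $x_k$ is a convex problem that does not involve $\Delta$.
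Indeed, put $u\coloneqq((x-x_0)/\rho,1)$ and substitute $\sigma=1/\tau$ and $M=P^{1/2}/\tau$.
Then $x\in T_k$ if and only if there are $\sigma>0$ and $M\succ0$ with
\[
\norm{Ma}\le\ip{a}{u}\ \text{ for all }a\in\calA_{k-1},\qquad\sigma\Psi(u/\sigma,M^2/\sigma^2)\le\sigma k/9.
\]
These are at most $k$ second-order cone constraints and one constraint on the perspective of the convex function $(u,M)\mapsto\Psi(u,M^2)$.
\end{remark}

The first lemma is an analogue for $\Psi$ of the volume inequality for inscribed ellipsoids~\cite{Khachiyan1990,TKE1988}.
The additional point is that the determinant can be increased without increasing the quadratic part of the cost.

\begin{lemma}\label{lem:merge}
Let $(z,P)$ and $(z',P')$ fit $\calA$.
Suppose that there is $a'\ne0$ such that $\ip{a'}{z}=0$ and $(z',P')$ fits $\{a'\}$.
Then there is a pair $(\hat z,\hat P)$ with $\hat z=(z+z')/2$ that fits $\calA$ and satisfies
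\[
\Psi(\hat z,\hat P)\le\frac{\Psi(z,P)+\Psi(z',P')}{2}-\log\frac98.
\]
\end{lemma}

\begin{proof}
By simultaneous diagonalization, we can write $P'=FF^\top$ and $P=F\Lambda^2F^\top$, where $F$ is invertible and $\Lambda$ is diagonal with entries $\lambda_i>0$.
Let $v\coloneqq z'-z$ and $u\coloneqq F^{-1}v$.
Since $\ip{F^\top a'}{u}=\ip{a'}{z'}\ge\norm{F^\top a'}>0$, we have $\norm{u}\ge1$.
We consider two candidates for $\hat P$:
\[
P_1\coloneqq F\Bigl(\frac{I+\Lambda}{2}\Bigr)^2F^\top,\qquad P_2\coloneqq F\Bigl(\Lambda+\frac{uu^\top}{4}\Bigr)F^\top.
\]

First, both $(\hat z,P_1)$ and $(\hat z,P_2)$ fit $\calA$.
To see this, take $a\in\calA$ and put $b\coloneqq F^\top a$, $s\coloneqq\ip{a}{z}$, and $s'\coloneqq\ip{a}{z'}$.
Then $\norm{\Lambda b}\le s$, $\norm{b}\le s'$, and $\ip{b}{u}=s'-s$.
Thus $\ip{a}{\hat z}=(s+s')/2\ge0$ and
\[
\ip{a}{P_1a}=\frac{\norm{b+\Lambda b}^2}{4}\le\ip{a}{\hat z}^2,\qquad
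\ip{a}{P_2a}\le ss'+\frac{(s'-s)^2}{4}=\ip{a}{\hat z}^2.
\]

Second, the relation $\Lambda\preceq(I+\Lambda)^2/4\preceq(I+\Lambda^2)/2$ gives $P_j\preceq(P+P')/2+vv^\top/4$ for $j=1,2$.
By the parallelogram law,
\begin{equation}
\norm{\hat z}^2+\tr P_j\le\tfrac12\bigl(\norm{z}^2+\tr P+\norm{z'}^2+\tr P'\bigr).\label{eq:quadratic}
\end{equation}

Finally, with $\lambda\coloneqq\max_i\lambda_i$, we have
\begin{align*}
\frac{\det P_1}{\sqrt{\det P\det P'}}&=\prod_i\frac{(1+\lambda_i)^2}{4\lambda_i}\ge\frac{(1+\lambda)^2}{4\lambda},\\
\frac{\det P_2}{\sqrt{\det P\det P'}}&=1+\frac{\ip{u}{\Lambda^{-1}u}}{4}\ge1+\frac1{4\lambda}.
\end{align*}
The first ratio is at least $9/8$ if $\lambda\ge2$, and the second is at least $9/8$ if $\lambda\le2$.
We choose $\hat P$ accordingly and combine this estimate with \eqref{eq:quadratic}.
\end{proof}

Next, we exhibit a pair of small cost that represents an optimal solution and survives all cuts.

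\begin{lemma}\label{lem:compare}
Suppose that Assumption~\ref{asm} holds.
There is a pair $(z^*,P^*)$ that fits every $\calA_k$, satisfies $\pi(z^*)\in S^*$, and has cost
\begin{equation}
\Psi^*\coloneqq\Gamma\Bigl(D,\frac{R^2+\rho^2}{\epsilon^2}\Bigr)+\log\Bigl(1+\frac{R^2}{\rho^2}\Bigr).\label{eq:Psistar}
\end{equation}
\end{lemma}

\begin{proof}
The set $S^*$ is closed, so it contains a point $x^*$ with $\norm{x^*-x_0}=R$.
Put
\[
u\coloneqq\Bigl(\frac{x^*-x_0}{\rho},1\Bigr),\qquad U\coloneqq\norm{u}^2=1+\frac{R^2}{\rho^2},\qquad t\coloneqq\frac{\rho^2U}{\epsilon^2}.
\]
With $H$ and $h$ from Lemma~\ref{lem:Gamma}(iii), define
\[
\tau\coloneqq\sqrt{\frac1{2U}+\frac{\rho^2h}{\epsilon^2}},\qquad z^*\coloneqq\tau u,\qquad
P^*\coloneqq\frac{uu^\top}{2U}+\begin{pmatrix}H&0\\0&0\end{pmatrix}.
\]
Then $\pi(z^*)=x^*$.
The last diagonal entry of $P^*$ is $1/(2U)$ and its Schur complement is $H$.
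Hence $P^*\succ0$, $\det P^*=\det H/(2U)$, and the pair fits $\calA_0$.

Suppose that case~(ii) occurs at iteration $k$.
By \eqref{eq:cut} and the subgradient inequality,
\begin{equation}
s\coloneqq\ip{a_k}{u}=\ip{d_k}{x_k-x^*}\ge g(x_k;\bd_k)-g(x^*;\bd_k)>\epsilon.\label{eq:margin}
\end{equation}
Therefore $\ip{a_k}{z^*}=\tau s>0$ and $\ip{a_k}{P^*a_k}\le s^2/(2U)+\rho^2h\le\tau^2s^2$.
This shows that the pair fits every $\calA_k$.
Since $\norm{z^*}^2=1/2+th$ and $\tr P^*=1/2+\tr H$, its cost is
\[
th+\tr H-m-\log\det H+\log U=\Gamma(D,t)+\log U=\Psi^*.\qedhere
\]
\end{proof}

The following lemma holds for an arbitrary choice of the indices $\bd_k$.

\begin{lemma}\label{lem:main}
Suppose that Assumption~\ref{asm} holds, and let $N>9\Psi^*$ be an integer.
Then $I_N\ne\emptyset$ and $f(x_{k^*})\le f^*$.
\end{lemma}

\begin{proof}
For $k\ge0$, let $\theta_k\coloneqq\min_{j\in I_k}f(x_j)$, with $\theta_k=+\infty$ if $I_k=\emptyset$.
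Call a pair $(z,P)$ \emph{$k$-admissible} if it fits $\calA_k$, $\pi(z)\in S$, and $f(\pi(z))<\theta_k$.
We prove by induction that
\begin{equation}
\text{every $k$-admissible pair has cost at least $k/9$.}\label{eq:invariant}
\end{equation}

Let $(z,P)$ fit $\calA_0$, and let $p$ be the last diagonal entry of $P$.
Then $\norm{z}^2\ge p$.
Hadamard's inequality and the inequality $s-1-\log s\ge0$ give $\Psi(z,P)\ge2p-1-\log(2p)\ge0$.
This proves \eqref{eq:invariant} for $k=0$.

Let $k\ge1$, and assume for contradiction that a $k$-admissible pair $(z',P')$ has cost less than $k/9$.
Then $x'\coloneqq\pi(z')$ belongs to $S\cap T_k$.
Thus $x_k$ is defined and
\begin{equation}
f(x_k)\le f(x')<\theta_k\le\theta_{k-1}.\label{eq:levels}
\end{equation}
In particular, $k\notin I_k$, so case~(ii) occurs at iteration $k$.
Since $x_k\in T_k$, there is a pair $(z,P)$ of cost at most $k/9$ that fits $\calA_{k-1}$ and satisfies $\pi(z)=x_k$.
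We have $\ip{a_k}{z}=0$ by \eqref{eq:cut} and $a_k\ne0$ by \eqref{eq:margin}.
Lemma~\ref{lem:merge} with $a'=a_k$ yields a pair $(\hat z,\hat P)$ that fits $\calA_{k-1}$ and satisfies
\[
\Psi(\hat z,\hat P)<\frac k9-\log\frac98<\frac{k-1}{9}.
\]
If $\tau$ and $\tau'$ are the last coordinates of $z$ and $z'$, then $\pi(\hat z)=(\tau x_k+\tau'x')/(\tau+\tau')$.
By convexity and \eqref{eq:levels}, this point lies in $S$ and has objective value less than $\theta_{k-1}$.
Hence $(\hat z,\hat P)$ is $(k-1)$-admissible, which contradicts the induction hypothesis.
This proves \eqref{eq:invariant}.

The pair $(z^*,P^*)$ of Lemma~\ref{lem:compare} has cost less than $N/9$, so it is not $N$-admissible.
It fits $\calA_N$ and satisfies $\pi(z^*)\in S$.
Therefore $\theta_N\le f(\pi(z^*))=f^*$.
\end{proof}

To control the violation, we fix $\alpha\ge0$ and require of each subproblem solution that
\begin{equation}
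g(x_k;\bd_k)>\epsilon\quad\text{or}\quad G(x_k)\le(1+\alpha)\epsilon.\label{eq:weak}
\end{equation}
The requirement $G(x_k)-g(x_k;\bd_k)\le\alpha\epsilon$ of \cite[Theorem~3.4]{NPT} implies \eqref{eq:weak}.
We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asm} holds, and let $\epsilon>0$ and $\alpha\ge0$.
Run Algorithm~\ref{alg:main} with $\rho=\epsilon/L_g$ and with indices $\bd_k$ satisfying \eqref{eq:weak}.
If
\begin{equation}
N>9\Bigl[\Gamma\Bigl(D,\frac{R^2}{\epsilon^2}\Bigr)+\log\Bigl(1+\frac{L_g^2R^2}{\epsilon^2}\Bigr)+1\Bigr],\label{eq:N}
\end{equation}
then $I_N\ne\emptyset$, and the output $x_{k^*}\in S$ satisfies
\begin{align*}
f(x_{k^*})&\le f^*,\\
G(x_{k^*})&\le(1+\alpha)\epsilon.
\end{align*}
Condition~\eqref{eq:N} holds if $N>18\,\phi(m,L_g^2R^2/\epsilon^2)+9$.
When $L_g=\sup_{d\in D}\norm{d}$, it holds if $N>18\,\Gamma(D,R^2/\epsilon^2)+9$.
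\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Gamma}(ii), the bracket in \eqref{eq:N} is at least $\Psi^*$.
Thus Lemma~\ref{lem:main} gives $I_N\ne\emptyset$ and the first inequality.
The second follows from $k^*\in I_N$ and \eqref{eq:weak}.
The first two terms in the bracket are each at most $\phi(m,L_g^2R^2/\epsilon^2)$, by Lemma~\ref{lem:Gamma}(i) and the monotonicity of $\phi$.
The last claim follows from $\log(1+t\norm{d}^2)\le\Gamma(D,t)$ for $d\in D$.
\end{proof}

\begin{remark}\label{rem:variants}
The point $x_k$ need not be computed exactly.
Suppose that $x_k\in S$ comes from a pair of cost at most $k/9+1/100$ that fits $\calA_{k-1}$, and that $f(x_k)\le\inf_{S\cap T_k}f+\eta$ for some $\eta\ge0$.
Since $\log(9/8)>1/9+1/200$, the induction in Lemma~\ref{lem:main} remains valid when admissibility is defined with $\theta_k-k\eta$ in place of $\theta_k$.
We then obtain $f(x_{k^*})\le f^*+N\eta$ for the same $N$.

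One can also restrict access to $f$ to one value and one subgradient per iteration, as in \cite{NPT}.
Take any $x_k\in S\cap T_k$, and in case~(i) add the cut $a_k$ formed from some $d_k\in\partial f(x_k)$.
Enlarge $D$ and $L_g$ to cover these subgradients.
If $f(x_k)>f^*+\epsilon$ for all $k\in I_N$, every cut satisfies $\ip{d_k}{x_k-x^*}>\epsilon$, so the pair of Lemma~\ref{lem:compare} still fits $\calA_N$.
Since every $x_k$ is now cut, \eqref{eq:invariant} holds with $\theta_k=+\infty$, contradicting $N>9\Psi^*$.
This variant therefore attains the conclusion of \cite[Theorem~3.4]{NPT} under \eqref{eq:N}.
\end{remark}

\begin{table}[t]
\centering
\caption{Numbers of oracle calls for accuracy $\epsilon$, where $\kappa\coloneqq L^2R^2/\epsilon^2\ge2$ and $L$ bounds all subgradients.
The three middle rows are stated in the cited papers for separation or minimization problems on bounded sets.
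The number $m'$ counts the directions that the method of \cite{Gladin2026} discovers at threshold $\epsilon/(2R)$.
The last row assumes $L_g=\sup_{d\in D}\norm{d}$.}\label{tab}
\begin{tabular}{lll}
\hline
Method&\#Calls&Objective error\\
\hline
\cite{NPT}&$\lceil\kappa\rceil$&$\epsilon$\\
\cite{TKE1988,Vaidya1996}&$O(m\log(m\kappa))$&$\epsilon$\\
\cite{Gladin2026}&$O(m'\log(m'\kappa))$&$\epsilon$\\
\cite{OG2026}&$O(m\log(1+\kappa/m))$&$\epsilon$\\
Algorithm~\ref{alg:main}&$18\,\Gamma(D,R^2/\epsilon^2)+10$&$0$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} compares the bounds.
By Lemma~\ref{lem:Gamma}(i), the order of our bound never exceeds those in \cite{NPT} and \cite{OG2026}.
Its constant is larger than that in \cite{NPT} when $D$ is a ball of high dimension, and our iterations cost more than those of either method.
If the constant matters, one can follow every $q$ iterations of the algorithm in \cite{NPT} by one iteration of ours.
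This keeps their guarantee within a factor $1+1/q$ and ours within a factor $q+1$.

The gain is not confined to small $m$.
The next proposition, together with Theorem~\ref{thm:main}, gives $O(\epsilon^{-2n/(n+2)})$ iterations for linear problems with Lipschitz data on an $n$-dimensional index set, uniformly in $m$.

\begin{proposition}\label{prop:Lipschitz}
Let $\Delta\subseteq[0,1]^n$ and $D=\{d(\bd)\mid\bd\in\Delta\}$, where $d\colon\Delta\to B(0,L_g)$ satisfies $\norm{d(\bd)-d(\bd')}\le L_g\norm{\bd-\bd'}_\infty$.
Then $\Gamma(D,t)\le c_n(1+(tL_g^2)^{n/(n+2)})$ for all $t>0$, where $c_n$ depends only on $n$.
\end{proposition}

\begin{proof}
For each $j\ge0$, divide $[0,1]^n$ into $2^{jn}$ cubes of side $2^{-j}$ and select a point of $\Delta$ in each cube that meets $\Delta$.
Let $U_j$ be the span of the values of $d$ at the points selected at levels $0,\dots,j$, and let $U_{-1}\coloneqq\{0\}$.
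The space $U_j\cap U_{j-1}^\perp$ has dimension at most $2^{jn}$.
The projection of any element of $D$ onto $U_{j-1}^\perp$ has norm at most $2^{1-j}L_g$.

Let $J\ge0$ be the least integer with $2^{J(n+2)}\ge4tL_g^2$.
Applying Lemma~\ref{lem:Gamma}(i) to the spaces $U_j\cap U_{j-1}^\perp$ with $j\le J$ and to $U_J^\perp$, we obtain
\begin{align*}
\Gamma(D,t)&\le\sum_{j=0}^J2^{jn}\log\bigl(1+2^{(J-j)(n+2)}\bigr)+4^{-J}tL_g^2\\
&\le2^{Jn}\Bigl(\sum_{i\ge0}2^{-in}\log\bigl(1+2^{i(n+2)}\bigr)+\frac14\Bigr).
\end{align*}
The series converges, and the minimality of $J$ gives the claim.
\end{proof}

We close this section with a lower bound that matches Theorem~\ref{thm:main} for each symmetric set $D$ separately.

\begin{theorem}\label{thm:lower}
Let $D=-D$ be a non-empty compact subset of $V$, and let $R,\epsilon>0$.
Consider a deterministic algorithm that knows $D$, $R$, and $\epsilon$ and successively chooses $x_1,\dots,x_N\in V$.
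For each $x_k$, it receives the function $g(\cdot;\bd_k)$ for some $\bd_k$ satisfying \eqref{eq:weak} with $\alpha=0$, and it finally outputs $x_{N+1}$.
If
\[
N<\frac{\Gamma(D,R^2/\epsilon^2)-1}{6},
\]
then there are a feasible instance of \eqref{prob:SIP} and valid answers for which $G(x_{N+1})>\epsilon$.
The instance has $f=0$, $S=B(0,R)$, and finitely many affine constraints with gradients in $D$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Gamma}(ii), we can choose $\epsilon'>\epsilon$ such that $t\coloneqq(R/\epsilon')^2$ satisfies $\Gamma(D,t)>6N+1$.
Choose $d_1,d_2,\ldots\in D$ greedily, so that $d_i$ has the largest distance $\ell_i$ from the span of $d_1,\dots,d_{i-1}$.
Then $\ell_1\ge\ell_2\ge\cdots$ and $\ell_{m+1}=0$.
Let $k$ be the largest index with $t\ell_k^2\ge k$, which exists because $t\ell_1^2\ge\Gamma(D,t)>1$.
Let $u_1,\dots,u_k$ be the Gram--Schmidt orthonormalization of $d_1,\dots,d_k$.
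For $i\in[k]$, put
\[
r_i\coloneqq\ell_i\sqrt{t/k}\ge1,\qquad j_i\coloneqq\lfloor\log_2(1+r_i)\rfloor\ge1,\qquad M\coloneqq\sum_{i=1}^kj_i\ge k.
\]

First, we show that $M\ge N+1$.
For $j\ge1$, let $V_j$ be the span of $\{u_i\mid j_i=j\}$ and let $n_j\coloneqq\dim V_j$.
Suppose that $n_j>0$, and let $i$ be the first index with $j_i=j$.
Then $V_j$ is orthogonal to $d_1,\dots,d_{i-1}$, so projections of elements of $D$ onto $V_j$ have norm at most $\ell_i$.
We also have $t\ell_i^2\le4^{j+1}k$ and
\[
\phi(n_j,4^{j+1}k)\le n_j\log\bigl(8^{j+1}(1+2^{-j-1}k/n_j)\bigr)\le n_j(j+1)\log8+2^{-j-1}k.
\]
Projections onto $\{u_1,\dots,u_k\}^\perp$ have norm at most $\ell_{k+1}$, and $t\ell_{k+1}^2<k+1$.
Thus Lemma~\ref{lem:Gamma}(i) gives
\[
6N+1<\Gamma(D,t)\le(M+k)\log8+\frac k2+k+1\le6M+1.
\]

Next, we answer $M$ successive points with constraints that they violate by at least $\epsilon'$.
The constraints will all hold at a point $x^*=\sum_{i=1}^k\zeta_iu_i$ with $|\zeta_i|\le R/\sqrt k$, which lies in $S$.
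We proceed in phases $i=1,\dots,k$.
At the start of phase $i$, the numbers $\zeta_1,\dots,\zeta_{i-1}$ are fixed.
The value $\ip{d_i}{x^*}$ then depends only on $\zeta_i$ and ranges over an interval of half-length $r_i\epsilon'$.

Suppose that the current interval has midpoint $\mu$ and half-length $r\epsilon'$ with $r\ge1$, and that the next point is $x$.
We answer with the constraint function
\[
\ip{d_i}{\cdot}-\mu+\epsilon'\ \text{ if }\ip{d_i}{x}\ge\mu,\qquad
\mu-\ip{d_i}{\cdot}+\epsilon'\ \text{ otherwise}.
\]
Its value at $x$ is at least $\epsilon'$, so \eqref{eq:weak} holds.
The part of the interval that satisfies the constraint has half-length $(r-1)\epsilon'/2$.
Each answer therefore halves $1+r$, and we can give $j_i$ answers in phase $i$.
We then fix $\zeta_i$ so that $\ip{d_i}{x^*}$ lies in the remaining interval.

Since $M\ge N+1$, this procedure covers $x_1,\dots,x_{N+1}$.
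The $N+1$ constraints it produces form the required instance.
\end{proof}

Theorem~\ref{thm:lower} uses the freedom in \eqref{eq:weak} to return any sufficiently violated constraint.
It makes no claim about subproblem solvers that always return a most violated one.

\section{Application to copositive programming problems}\label{sec:COPP}
In Section~\ref{subsec:general}, we bound both the number and the cost of the subproblems for a general copositive programming problem.
In Section~\ref{subsec:CP}, we combine the two kinds of bounds to test complete positivity.

\subsection{General copositive programming problems}\label{subsec:general}
Given $\bm c\in\bbR^m$, matrices $\bm A_0,\dots,\bm A_m\in\calS^n$, and a closed convex set $S\subseteq\bbR^m$, consider
\begin{equation}
\begin{alignedat}{2}
&\operatorname*{minimize}_{\bm x\in S}&&\quad\bm c^\top\bm x\\
&\operatorname{subject~to}&&\quad\bm A(\bm x)\coloneqq\bm A_0+\sum_{i=1}^mx_i\bm A_i\in\COP^n.
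\end{alignedat}\label{prob:COPP}
\end{equation}
This is Problem~\eqref{prob:SIP} with $\Delta=\Delta^{n-1}$ and $g(\bm x;\bd)=-\bd^\top\bm A(\bm x)\bd$, so that $G(\bm x)=-\gamma(\bm A(\bm x))$.
For $i\in[m]$, let $b_i\coloneqq\max_{k,l}|(\bm A_i)_{kl}|$.
We assume that some $b_i$ is positive.

\begin{proposition}\label{prop:COPP}
Suppose that \eqref{prob:COPP} has an optimal solution, and let $L_g^2=\sum_ib_i^2$.
Then the conclusions of Theorem~\ref{thm:main} hold whenever
\begin{equation}
N>9+18\sum_{i=1}^m\log\Bigl(1+\frac{R^2b_i^2}{\epsilon^2}\Bigr).\label{eq:N_COPP}
\end{equation}
\end{proposition}

\begin{proof}
The gradients $(-\bd^\top\bm A_i\bd)_{i\in[m]}$ lie in the box $D\coloneqq\prod_i[-b_i,b_i]$.
The sum in \eqref{eq:N_COPP} bounds $\Gamma(D,R^2/\epsilon^2)$ by Lemma~\ref{lem:Gamma}(i), applied to the coordinate axes.
It also bounds $\log(1+L_g^2R^2/\epsilon^2)$, so \eqref{eq:N} holds.
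\end{proof}

The corresponding bound in \cite[Section~4.1]{NPT} is $\max\{\norm{\bm c}^2,\sum_ib_i^2\}R^2/\epsilon^2$.
For example, let $b_i=i^{-s}$ with $s>1/2$, and let $R$ be fixed.
For large $m$, the bounds in \cite{NPT} and \cite{OG2026} both have order $\epsilon^{-2}$.
Comparison with an integral shows that \eqref{eq:N_COPP} has order at most $\epsilon^{-1/s}$, uniformly in $m$.

\begin{remark}
For every choice of the $b_i$, the order of \eqref{eq:N_COPP} is optimal in the model of Theorem~\ref{thm:lower}.
Indeed, averaging $dd^\top$ over the vertices of the box shows that the sum in \eqref{eq:N_COPP} equals $\Gamma(D,R^2/\epsilon^2)$.
Moreover, affine constraints $g_j(\bm x)\le0$ with gradients in the box take the form \eqref{prob:COPP} if we set $\bm A(\bm x)_{jl}\coloneqq-(g_j(\bm x)+g_l(\bm x))/2$, because then $g(\bm x;\bd)=\sum_j\delta_jg_j(\bm x)$.
\end{remark}

\subsubsection{Inexact deterministic method through a weighted grid}
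For $\alpha>0$, we can meet \eqref{eq:weak} by solving the problem that defines $\gamma(\bm Q)$, with $\bm Q=\bm A(\bm x_k)$, to accuracy $\xi\coloneqq\alpha\epsilon$.
The regular grid~\cite{Bd2002} uses the same mesh in all coordinates.
We instead adapt the mesh to the rows of $\bm Q$.
Define
\[
w_i\coloneqq\max_{j\in[n]}(Q_{ii}-Q_{ij}),\qquad J\coloneqq\{i\in[n]\mid w_i>\xi\},\qquad h_i\coloneqq\frac{\xi}{4w_i}\quad(i\in J).
\]
Let $Z$ be the set of vectors $\bm z\ge\bm0$ supported on $J$ such that $z_i/h_i$ is an integer for all $i\in J$ and $0<\sum_iz_i\le2$.
The \emph{weighted grid} is
\[
\Delta(\bm Q,\xi)\coloneqq\{\bm e_1,\dots,\bm e_n\}\cup\Bigl\{\frac{\bm z}{\sum_iz_i}\Bigm|\bm z\in Z\Bigr\}.
\]
We estimate its error by a probabilistic argument, as Nesterov~\cite{Nesterov2003} did for the regular grid.

\begin{proposition}\label{prop:grid}
For all $\bm Q\in\calS^n$ and $\xi>0$, we have
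\[
\min_{\bd\in\Delta(\bm Q,\xi)}\bd^\top\bm Q\bd\le\gamma(\bm Q)+\xi,\qquad
|\Delta(\bm Q,\xi)|\le n+\exp\bigl(13(\norm{\bm Q}_{\rm F}/\xi)^{2/3}\bigr).
\]
A minimizer over the grid can be found with $O(n^2)+\exp(O((\norm{\bm Q}_{\rm F}/\xi)^{2/3}))$ arithmetic operations.
\end{proposition}

\begin{proof}
Let $\bd^*$ attain $\gamma\coloneqq\gamma(\bm Q)$.
If $\delta_i^*>0$, the optimality conditions give $(\bm Q\bd^*)_i=\gamma$, and hence
\begin{equation}
0\le Q_{ii}-\gamma=\sum_j\delta_j^*(Q_{ii}-Q_{ij})\le w_i.\label{eq:KKT}
\end{equation}
If such an index $i$ lies outside $J$, the vertex $\bm e_i$ has value at most $\gamma+\xi$.
We may thus assume that $\bd^*$ is supported on $J$.

For $i\in J$, round $\delta_i^*$ independently to one of the two adjacent multiples of $h_i$, so that the result $z_i$ has mean $\delta_i^*$.
Its variance is at most $h_i\delta_i^*$.
Set $z_i\coloneqq0$ for $i\notin J$.
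The matrix $\bm M\coloneqq\bm Q-\gamma\bm E$ is copositive, and its quadratic form vanishes at $\bd^*$.
By independence and \eqref{eq:KKT},
\begin{equation}
\mathbb E[\bm z^\top\bm M\bm z]=\sum_{i\in J}(Q_{ii}-\gamma)\operatorname{Var}(z_i)\le\sum_{i\in J}w_ih_i\delta_i^*=\frac\xi4.\label{eq:mean}
\end{equation}
The sum $s\coloneqq\sum_iz_i$ has mean $1$ and variance at most $1/4$.
The pointwise inequality
\[
s^2\,\bm1_{\{s\le2\}}\ge1+2(s-1)-3(s-1)^2
\]
therefore gives $\mathbb E[s^2\bm1_{\{s\le2\}}]\ge1/4$.
If every outcome with $0<s\le2$ satisfied $\bm z^\top\bm M\bm z>\xi s^2$, copositivity would give $\mathbb E[\bm z^\top\bm M\bm z]>\xi/4$, contrary to \eqref{eq:mean}.
Hence some $\bm z\in Z$ satisfies $(\bm z/s)^\top\bm Q(\bm z/s)\le\gamma+\xi$.

To count the points, we may assume $J\ne\emptyset$.
Since $w_i^2\le2\sum_jQ_{ij}^2$, the $l$th largest $w_i$ is at most $\sqrt{2/l}\,\norm{\bm Q}_{\rm F}$.
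Put $K\coloneqq8\sqrt2\norm{\bm Q}_{\rm F}/\xi$.
Listing the integers $z_i/h_i$ in order of decreasing $w_i$ maps $Z$ injectively to sequences $(k_l)$ of nonnegative integers with $\sum_lk_l\sqrt l\le K$.
For every $\lambda>0$, it follows that $|Z|\le e^{\lambda K}\prod_{l\ge1}(1-e^{-\lambda\sqrt l})^{-1}$.
The logarithm of the product is
\[
\sum_{j\ge1}\frac1j\sum_{l\ge1}e^{-j\lambda\sqrt l}\le\sum_{j\ge1}\frac1j\int_0^\infty e^{-j\lambda\sqrt y}\,dy=\sum_{j\ge1}\frac{2}{j^3\lambda^2}\le\frac{2.41}{\lambda^2}.
\]
With $\lambda=1.7K^{-1/3}$, we obtain $\log|Z|\le2.54K^{2/3}\le13(\norm{\bm Q}_{\rm F}/\xi)^{2/3}$.

Computing the $w_i$ and the values at the vertices takes $O(n^2)$ operations.
A depth-first search enumerates and evaluates the points of $Z$ with $O(|J|^2)$ operations each, and $|J|\le2\norm{\bm Q}_{\rm F}^2/\xi^2$.
This proves the last claim.
\end{proof}

Suppose that $\alpha>0$ is fixed and that $\norm{\bm A(\bm x)}_{\rm F}$ is bounded on $S$ by a constant.
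Then each subproblem costs $O(mn^2)+2^{O(\epsilon^{-2/3})}$ operations, in Algorithm~\ref{alg:main} as well as in the algorithm of \cite{NPT}.
In particular, $\epsilon$ no longer appears in the exponent of $n$.

\subsubsection{Conditional optimality of the running time}
We use the gap exponential time hypothesis (Gap-ETH) in its bounded-occurrence form; see \cite[Conjecture~2]{Manurangsi2020}.
It asserts that there are constants $\theta,\eta,q>0$ with the following property.
Among 3-CNF formulas with $M$ clauses in which each variable occurs in at most $q$ clauses, no algorithm running in time $O(2^{\eta M})$ distinguishes satisfiable formulas from those for which every assignment violates at least $\theta M$ clauses.

\begin{proposition}\label{prop:hard}
Assume Gap-ETH, and consider rational instances of \eqref{prob:COPP} with $m=1$, $\bm c=-1$, $S=[0,1]$, and $\norm{\bm A(x)}_{\rm F}\le2$ on $S$.
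There is $c_0>0$ such that no algorithm finds $x\in S$ with $f(x)\le f^*+\epsilon$ and $G(x)\le\epsilon$, for all such feasible instances and all rational $\epsilon>0$, in time $2^{c_0\epsilon^{-2/3}}$ times a polynomial in the input length.
\end{proposition}

\begin{proof}
We may take $\theta$ to be rational.
Given a formula, form the graph whose vertices are the occurrences of literals, two being adjacent if they share a clause or are complementary.
It has $n\le3M$ vertices and bounded degree.
Its stability number $\nu$ is the largest number of clauses that can be satisfied simultaneously.

Let $\bm W$ be its adjacency matrix, $p\coloneqq\lceil\norm{\bm I+\bm W}_{\rm F}\rceil=O(\sqrt M)$, and $\bm Q\coloneqq(\bm I+\bm W)/p$.
The Motzkin--Straus theorem~\cite{MS1965} states that $\gamma(\bm I+\bm W)=1/\nu$.
Hence the values of $\gamma(\bm Q)$ in the two cases of Gap-ETH differ by at least $\theta/(pM)$.

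Set $\bm A(x)\coloneqq\bm Q-(x/n)\bm E$, which has norm at most $2$ on $S$.
Then $G(x)=x/n-\gamma(\bm Q)$.
Evaluation at the barycenter of the simplex shows that $0<n\gamma(\bm Q)\le\norm{\bm Q}_{\rm F}\le1$, so $f^*=-n\gamma(\bm Q)$.
Every approximate solution $x$ therefore satisfies $|x/n-\gamma(\bm Q)|\le\epsilon$.
For $\epsilon\coloneqq\theta/(3pM)$, this distinguishes the two cases.
Since $\epsilon^{-2/3}=O(M)$, a sufficiently small $c_0$ contradicts Gap-ETH.
\end{proof}

\subsection{Testing complete positivity of a matrix}\label{subsec:CP}
Let $\bm C\in\calS^n$ satisfy $\norm{\bm C}_{\rm F}=1$.
Any $\bm X\in\COP^n$ with $\ip{\bm C}{\bm X}<0$ certifies that $\bm C\notin\CP^n$.
As in \cite{Bd2022,NPT}, we seek one by minimizing $f(\bm X)\coloneqq\ip{\bm C}{\bm X}$ over the copositive matrices in $S\coloneqq B(\bm O,1)$.
We normalize the constraints differently from \cite{NPT}, setting
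\[
\bm B\coloneqq\bm E+\sqrt n\,\bm I,\qquad g(\bm X;\bd)\coloneqq-\frac{\bd^\top\bm X\bd}{\bd^\top\bm B\bd}\quad(\bd\in\Delta^{n-1}).
\]
The gradient of $g(\cdot;\bd)$ has norm $\norm{\bd}^2/(1+\sqrt n\norm{\bd}^2)$, so we can take $L_g=1/\sqrt n$.

\begin{theorem}\label{thm:CP}
Let $\beta\in(0,1]$.
Apply Algorithm~\ref{alg:main} to this problem with initial point $\bm O$, $\epsilon=\beta/(5n)$, and $\rho=\sqrt n\,\epsilon$.
At iteration $k$, let $\bd_k$ minimize the quadratic form of $\bm Q_k\coloneqq\bm X_k+\epsilon\bm B$ over $\Delta(\bm Q_k,\epsilon)$.
After
\[
N\coloneqq\Bigl\lfloor9n(n+1)\log\Bigl(1+\frac{50}{(n+1)\beta^2}\Bigr)\Bigr\rfloor+10
\]
iterations, the matrix $\bar{\bm X}\coloneqq\bm X_{k^*}+2\epsilon\bm B$ is copositive.
If $\dist(\bm C,\CP^n)\ge\beta$, then $\ip{\bm C}{\bar{\bm X}}\le-\beta/5$.
Each grid has at most $n+\exp(13(7n/\beta)^{2/3})$ points.
\end{theorem}

\begin{proof}
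If $g(\bm X_k;\bd_k)\le\epsilon$, then $\bd_k^\top\bm Q_k\bd_k\ge0$.
Proposition~\ref{prop:grid} then gives $\bd^\top\bm Q_k\bd\ge-\epsilon\ge-\epsilon\,\bd^\top\bm B\bd$ for all $\bd\in\Delta^{n-1}$, so $G(\bm X_k)\le2\epsilon$.
Thus \eqref{eq:weak} holds with $\alpha=1$.
Since $R\le1$ and $m=n(n+1)/2$, we have $N>18\,\phi(m,L_g^2R^2/\epsilon^2)+9$.
Theorem~\ref{thm:main} yields $f(\bm X_{k^*})\le f^*$ and $G(\bm X_{k^*})\le2\epsilon$.
The latter inequality says that $\bar{\bm X}$ is copositive.

Suppose that $\dist(\bm C,\CP^n)\ge\beta$, and let $\bm Y$ be the projection of $\bm C$ onto $\CP^n$.
Then $\bm Y-\bm C$ is copositive and orthogonal to $\bm Y$.
Normalizing it gives a feasible point with objective value $-\norm{\bm Y-\bm C}_{\rm F}$, so $f^*\le-\beta$.
Since $\norm{\bm B}_{\rm F}\le2n$, we obtain $\ip{\bm C}{\bar{\bm X}}\le-\beta+4n\epsilon=-\beta/5$.
Finally, $\norm{\bm Q_k}_{\rm F}\le7/5$, and the size of the grid follows from Proposition~\ref{prop:grid}.
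\end{proof}

To guarantee detection at distance $\beta$, the test in \cite[Theorem~4.8]{NPT} takes $\epsilon$ of order $\beta/n$ and runs for order $n^2/\beta^2$ iterations.
Our count is at most $450n/\beta^2+10$ and grows only logarithmically as $\beta\to0$.
The saving of a factor $n$ comes from the normalization by $\bm B$, and the logarithm comes from Theorem~\ref{thm:main}.
For fixed $\beta$, the weighted grids have $2^{O(n^{2/3})}$ points, whereas a regular grid with mesh of order $1/n$ has $2^{\Omega(n)}$ points.

\section{Conclusion}\label{sec:conclusion}
We have shown that the guarantee of \cite[Theorem~3.4]{NPT} can be obtained with no objective error and with a log-determinant in place of $L^2R^2/\epsilon^2$.
The new bound involves only the subgradients of the constraints.
Under condition~\eqref{eq:weak} with $\alpha=0$, it determines the deterministic complexity up to absolute constants for every symmetric set of subgradients.
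For copositive programming problems with slack matrices of bounded Frobenius norm, we also reduced the cost of a subproblem to a polynomial plus $2^{O(\epsilon^{-2/3})}$, where the exponent is optimal under Gap-ETH.

These results are theoretical, and we have not tested the methods numerically.
It remains open whether the same iteration bound can be achieved with iterations as cheap as those in \cite{OG2026}, and whether the lower bound persists for every convex symmetric set $D$ when the subproblems are solved exactly.

\end{document}
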